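\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\supp}{\operatorname{supp}}

\title{Fully-corrective kernel herding with smooth kernels:\\ a dichotomy of convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fully-corrective kernel herding constructs quadrature rules with convex weights, and its fast convergence in experiments is usually attributed to the smoothness of the kernel. We study the algorithm, with exact node selection, for $C^\infty$ kernels on $[0,1]^d$ and target measures with infinite support. We show that it converges faster than every power of the number of nodes $n$ for all such kernels if and only if the target gives every ball of radius $r\le 1/2$ centered in the cube a mass of at least $r^q$, for some fixed $q$. If this condition fails, then for a generic smooth kernel, in the sense of Baire, the error exceeds $n^{-1/\theta_d-o(1)}$ for infinitely many $n$. Here $1/\theta_1=2$, $1/\theta_2=1$, and $1/\theta_d$ tends to $1/2$ exponentially fast in $d$. We also prove that, in every dimension and for every smooth kernel and target, the algorithm beats the Monte Carlo rate $n^{-1/2}$ by a power of $n$. The exponents of the two bounds coincide for $d=1,2$. The upper bound extends to the fully-corrective Frank--Wolfe method with any smooth convex objective.
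\end{abstract}

\section{Introduction}

\subsection{Kernel quadrature}

A kernel quadrature rule replaces a probability measure $\mu$ by a weighted sum of $n$ point masses. Its quality is measured by the worst-case error $e_n$ over the unit ball of a reproducing kernel Hilbert space (RKHS). Kernel herding \cite{CWS,BLO} selects the nodes one at a time by Frank--Wolfe steps. Its fully-corrective version optimizes all weights over the probability simplex after each step. The resulting rules are stable, and in experiments they need few nodes \cite{BLO,LLB,TT}. The general guarantee is nevertheless only $e_n=O(n^{-1/2})$, both for this method and for its cheaper relatives \cite{Jaggi,TTP}.

Tsuji and Tanaka \cite{TT} called for an analysis that uses the smoothness of the kernel. They treated a fixed set of nodes on which all optimal weights are positive, in an RKHS containing the constants, and bounded the error by a multiple of the square root of the interpolation error. They left open the rate for the nodes that the algorithm actually selects.

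Two facts suggest that, for a $C^\infty$ kernel, this rate should be faster than every power of $n$. First, this is true for signed weights. The orthogonal greedy algorithm converges at the rate of the entropy numbers of the absolutely convex hull of the dictionary \cite{SX,LS}. Karvonen and Santin \cite{KS} established the corresponding quadrature bound for every target measure. Second, convex weights are no obstacle in themselves. Applying Tchakaloff's theorem \cite{BT} on the cells of a grid gives convex rules with error $O(n^{-s/d})$ for every $s$ and every $\mu$; see \cite{Hay,NSU} for recent results on positive rules. We show that the expectation holds for one explicit class of measures and fails, for most kernels, for every other measure with infinite support.

\subsection{Contributions of this study}

Let $\Omega=[0,1]^d$, and let $\mathcal K$ be the set of symmetric positive semidefinite kernels in $C^\infty(\Omega\times\Omega)$. This is a closed subset of a Fr\'echet space, so it is a Baire space. A subset is \emph{residual} if it contains a countable intersection of dense open sets. We call $\mu$ \emph{thick} if there is $q>0$ such that
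\begin{equation}\label{thick}
\mu(B(x,r))\ge r^q\qquad(x\in\Omega,\ 0<r\le 1/2),
\end{equation}
and \emph{thin} otherwise. Beta distributions and densities bounded away from zero are thick. The logit-normal distribution, a density proportional to $\exp(-1/|x-x_0|)$ with $x_0\in\Omega$, and any measure whose support is not all of $\Omega$ are thin. Define
\[
\alpha_d=\frac d4\quad(0\le d\le2),\qquad
\alpha_d=\frac{d}{d+2-2\alpha_{d-1}}\quad(d\ge3),\qquad
\theta_d=\sum_{c=1}^d2^{-\lceil c/2\rceil}.
\]
By induction, $\alpha_d$ is increasing and $\alpha_d<1$. For even $d$ we have $\theta_d=2-2^{1-d/2}$. The exponents in our results are as follows.
\[
\begin{array}{c|cccccc}
d&1&2&3&4&5&6\\\hline
1/(2\alpha_d)&2&1&2/3&9/16&47/90&143/282\\
1/\theta_d&2&1&4/5&2/3&8/13&4/7
\end{array}
\]

\begin{description}
\item[Section 3] For every $K\in\mathcal K$ and every $\mu$, we prove $e_n=O(n^{-\gamma})$ for all $\gamma<1/(2\alpha_d)$ (Theorem~\ref{thm:upper}). Since $\alpha_d<1$, this improves on $n^{-1/2}$ in every dimension. If $\mu$ is thick, the bound holds for all $\gamma$ (Theorem~\ref{thm:thick}).

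\item[Section 4] We prove the main result (Theorem~\ref{thm:lower}). Fix a thin measure with infinite support and an initial node. Then, for a residual set of kernels, $\limsup_n n^\gamma e_n=\infty$ for every $\gamma>1/\theta_d$, however ties are broken.
\end{description}

For measures with infinite support, these results have three consequences.
\begin{itemize}
\item The algorithm converges faster than every power of $n$ for all smooth kernels exactly when $\mu$ is thick.
\item For every thin measure, the convergence exponent of a generic smooth kernel is exactly $2$ if $d=1$ and exactly $1$ if $d=2$.
\item The worst-case exponent over smooth kernels exceeds $1/2$ in every dimension, but only by $O(2^{-d/2})$.
\end{itemize}
The exact exponent for $d\ge3$ remains open. The lower bound holds along a subsequence of $n$, and it makes no assertion about any particular kernel, such as the Gaussian kernel.

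Theorem~\ref{thm:upper} is proved for general smooth convex objectives. For such problems over measures, the fully-corrective Frank--Wolfe method is equivalent to an exchange method and has the rate $O(1/n)$ \cite{ET}. Faster rates are known under nondegeneracy or sharpness conditions \cite{FGW,Pok1}, which we do not need. Pokutta \cite{Pok2} gave a lower bound for the method on strongly convex sets that depend on the number of iterations. In Theorem~\ref{thm:lower}, one fixed $d$-parameter family of atoms is slow at infinitely many times. Our construction uses the idea of making an algorithm run through a counter, which goes back to Klee and Minty \cite{KM}; see \cite{DHR} for Wolfe's minimum-norm-point method. The new difficulty is to place all the steps of the counter on a smooth family of fixed dimension.

\section{Mathematical background}

\subsection{Problem setting of kernel quadrature}

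Let $K\in\mathcal K$, with RKHS $\HK$. The map $x\mapsto K(x,\cdot)$ is $C^\infty$ from $\Omega$ to $\HK$ \cite[Section 4.3]{SC}. Let $\mathcal M$ be the closed convex hull of its image. For a Borel probability measure $\mu$, the embedding $\mu_K=\int K(x,\cdot)\,\mu(dx)$ lies in $\mathcal M$. The rule with nodes $x_i$ and weights $\omega_i$ has worst-case error $\|\mu_K-\sum_i\omega_iK(x_i,\cdot)\|_K$.

\subsection{Fully-corrective Frank--Wolfe method and kernel herding}

Let $F:\HK\to\R$ be convex with a $C_F$-Lipschitz gradient. Given $x_1\in\Omega$, the fully-corrective Frank--Wolfe method \cite{Hol,Jaggi} repeats the following steps for $n=1,2,\dots$.
\begin{enumerate}
\item Let $\nu_n$ minimize $F$ over $\conv\{K(x_1,\cdot),\dots,K(x_n,\cdot)\}$.
\item Let $x_{n+1}$ minimize $\ip{\nabla F(\nu_n)}{K(x,\cdot)}_K$ over $x\in\Omega$.
\end{enumerate}
A \emph{run} is any sequence obtained in this way, with arbitrary choices among minimizers. The gap $\Delta_n=F(\nu_n)-\min_{\mathcal M}F$ is nonincreasing. Optimality of $\nu_k$ and convexity of $F$ give
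\begin{equation}\label{basic}
\ip{\nabla F(\nu_k)}{K(x_j,\cdot)-\nu_k}_K\ge0\quad(j\le k),\qquad
\ip{\nabla F(\nu_k)}{K(x_{k+1},\cdot)-\nu_k}_K\le-\Delta_k.
\end{equation}
Combine the first inequality with the standard bound
\[
F(\nu')\ge F(\nu)+\ip{\nabla F(\nu)}{\nu'-\nu}_K+\frac{1}{2C_F}\|\nabla F(\nu')-\nabla F(\nu)\|_K^2
\]
to obtain
\begin{equation}\label{holder}
\|\nabla F(\nu_j)-\nabla F(\nu_k)\|_K^2\le2C_F(\Delta_j-\Delta_k)\qquad(j<k).
\end{equation}

\emph{Fully-corrective kernel herding} is the case $F(\nu)=\frac12\|\mu_K-\nu\|_K^2$. Its error is $e_n=\|\mu_K-\nu_n\|_K=\sqrt{2\Delta_n}$. The algorithm can be described using any feature map $g$ with $K(x,x')=\ip{g(x)}{g(x')}$. Put $\Phi=g-\int g\,d\mu$. Then $e_n=|v_n|$, where $v_n$ is the point of least norm in $\conv\{\Phi(x_j):j\le n\}$, and $x_{n+1}$ minimizes $\ip{v_n}{\Phi(x)}$. We use the following dual description.

\begin{lemma}\label{lem:dual}
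Suppose that $y=\sum_{j\le n}\lambda_j\Phi(x_j)$ with $\lambda_j\ge0$, and that $\ip y{\Phi(x_j)}\ge1$ for all $j\le n$, with equality if $\lambda_j>0$. Then $e_n=1/|y|$, and the possible choices of $x_{n+1}$ are the maximizers of $1-\ip y{\Phi(x)}$.
\end{lemma}
\begin{proof}
We have $|y|^2=\sum_j\lambda_j$, so $v=y/|y|^2$ lies in the convex hull. Since $\ip v{\Phi(x_j)}\ge|v|^2$ for all $j$, it follows that $v=v_n$.
\end{proof}

\subsection{Semialgebraic sets}

A semialgebraic set has \emph{complexity} at most $A$ if it is described by at most $A$ polynomials of degree at most $A$. The complexity of a map is that of its graph. We use three standard facts \cite{BCR}. A set defined by a first-order formula from sets of bounded complexity has bounded complexity, whatever the coefficients. A semialgebraic function on an open subset of $\R^m$ is $C^1$ outside a relatively closed set of dimension less than $m$. The boundary of a semialgebraic subset of $\R^m$ has dimension less than $m$.

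We also use the Yomdin--Gromov lemma in the following form \cite{BN}, where $I=(0,1)$. If $Z\subset I^m$ is semialgebraic, of dimension less than $m$ and complexity at most $A$, then $Z$ is covered by the images of at most $C(m,A)$ semialgebraic $C^2$ maps $I^{m-1}\to Z$. The complexities of these maps and their first two derivatives are bounded by $C(m,A)$.

\section{Acceleration of kernel herding by smoothness}

\subsection{Arbitrary measures}

\begin{theorem}\label{thm:upper}
Let $K\in\mathcal K$, and let $F$ be convex with a Lipschitz gradient. Every run satisfies $\Delta_n=O(n^{-\gamma})$ for all $\gamma<1/\alpha_d$. In particular, for every $\mu$, fully-corrective kernel herding satisfies $e_n=O(n^{-\gamma})$ for all $\gamma<1/(2\alpha_d)$.
\end{theorem}

By \eqref{holder}, the function whose extremum selects the next node moves like a $\frac12$-H\"older path. By \eqref{basic}, each new node is better than all earlier ones by a definite margin. The next lemma bounds how often this can happen. Its first case adapts the argument of Dudley \cite{Dud} for approximating convex bodies by polytopes.

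\begin{lemma}\label{lem:track}
Put $\eta_m=4^{-m}/8$, and let $A,\tau\ge1$. Let $b:I^m\to\R$ and $g:I^m\to\R^D$ be semialgebraic of complexity at most $A$, with $g\in C^2$ and $\|g'\|,\|g''\|\le A$. For $1\le k\le n$, let $u_k\in I^m$, $p_k\in\R^D$, $S_k\in\R$ and $T_k\in[0,\tau]$, and put $h_k=b+\ip{p_k}g-S_k$. Suppose that
\[
h_k\le0\ \text{ on }I^m,\qquad h_k(u_k)\ge-\eta_m,
\]
and that for $j<k$,
\[
h_k(u_j)\le-1,\qquad |p_k-p_j|^2\le T_k-T_j.
\]
Then $n\le C(m,D,A)\,\tau^{\alpha_m}$.
\end{lemma}

\begin{proof}
Write $\eta=\eta_m$. If $m=0$, the hypotheses force $n\le1$.

\emph{The cases $m=1,2$.} Absorbing $\ip{p_1}g$ into $b$, we may assume $|p_k|\le\sqrt\tau$. Put $\rho=A\sqrt\tau$ and $\xi_k=g'(u_k)^\top p_k$. For $j<k$, Taylor's formula gives
\begin{align*}
\tfrac12&\le h_k(u_k)-h_k(u_j)+h_j(u_j)-h_j(u_k)=\ip{p_k-p_j}{g(u_k)-g(u_j)}\\
&\le\ip{\xi_k-\xi_j}{u_k-u_j}+\rho|u_k-u_j|^2.
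\end{align*}
The vectors $v_k=\xi_k/\rho+2u_k\in\R^m$ are bounded by $1+2\sqrt m$, and
\[
\frac1{2\rho}\le\ip{v_k-v_j}{u_k-u_j}-|u_k-u_j|^2\le\tfrac14|v_k-v_j|^2.
\]
Hence $n\le C\rho^{m/2}\le C\tau^{m/4}$.

\emph{The case $m\ge3$.} We use induction on $m$. Put
\[
w=\tfrac14\tau^{-1/(m+2-2\alpha_{m-1})},\qquad r=mw,
\]
so that $\tau w^2\ge1/16$. Call $k$ \emph{crowded} if $|u_j-u_k|\le w$ for some $j<k$. At most $Cw^{-m}$ indices are not crowded.

Divide $[0,\tau]$ into at most $C\tau w^2$ intervals of length at most $(\eta/(2Ar))^2$, and group the indices according to the interval containing $T_k$. Fix a group, with first index $k_0$. For $j,k$ in this group, $\ip{p_k-p_j}g$ oscillates by at most $\eta$ on any subset of $I^m$ of diameter $2r$.

Let $f=b+\ip{p_{k_0}}g$. Let $U$ be the largest open set on which $f$ is $C^1$, and put $U_0=\{u\in U:|\nabla f(u)|<1/(4w)\}$. The set
\[
Z=(I^m\setminus U)\cup(I^m\cap\partial U_0)\cup\partial[w,1-w]^m
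\]
has dimension less than $m$ and bounded complexity.

We claim that $u_k$ is within distance $r$ of a point of $Z$ for each crowded $k$ in the group. Suppose not. Then the closed ball of radius $w$ about $u_k$ lies in $U$, and it is either contained in $U_0$ or disjoint from $U_0$. On this ball $f\le f(u_k)+2\eta$, and the ball contains a point $u_j$ with $f(u_j)\le f(u_k)-1+2\eta$. The second fact rules out containment in $U_0$. By the first fact and $2\eta<1/8$, the function $f(u)-|u-u_k|^2/(8w^2)$ attains its maximum over the ball at an interior point. At that point $|\nabla f|<1/(4w)$, so the ball meets $U_0$. This contradiction proves the claim.

Cover $Z$ by boundedly many Yomdin--Gromov charts. Fix a chart $\psi$, and consider the crowded indices $k$ of the group for which some $z_k\in I^{m-1}$ satisfies $|\psi(z_k)-u_k|\le r$. Put
\[
N(z)=\{u\in I^m:|u-\psi(z)|\le r\},\qquad
\tilde h_k(z)=\sup_{N(z)}f+\ip{p_k-p_{k_0}}{g(\psi(z))}-S_k.
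\]
The supremum is finite because $f\le S_{k_0}$, and it is a semialgebraic function of $z$ of bounded complexity. Moreover $|\tilde h_k(z)-\sup_{N(z)}h_k|\le\eta/2$. Therefore $\tilde h_k\le\eta/2$ and $\tilde h_k(z_k)\ge-3\eta/2$. If $j<k$ are two such indices and $u\in N(z_j)$, then
\[
h_k(u)-h_k(u_j)\le h_j(u)-h_j(u_j)+\eta\le2\eta,
\]
and so $\tilde h_k(z_j)\le-1+5\eta/2$.

Thus the functions $2\tilde h_k-\eta$ satisfy the hypotheses in dimension $m-1$, with tolerance $4\eta=\eta_{m-1}$ and times $4(T_k-T_{k_0})\le w^{-2}$. By induction, the group contains at most $Cw^{-2\alpha_{m-1}}$ crowded indices. Altogether,
\[
n\le Cw^{-m}+C\tau w^{2-2\alpha_{m-1}}\le C\tau^{\alpha_m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix an integer $s\ge1$. For $0<\Delta\le\Delta_1$, we count the indices with $\Delta<\Delta_k\le2\Delta$. For these indices put
\[
P_k=-2\nabla F(\nu_k)/\Delta,\qquad T_k=8C_F(2\Delta-\Delta_k)/\Delta^2\in[0,8C_F/\Delta].
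\]
Then $\|P_k\|_K\le C/\Delta$. By \eqref{basic} and \eqref{holder}, for $j<k$,
\[
\ip{P_k}{K(x_{k+1},\cdot)-K(x_{j+1},\cdot)}_K\ge2,\qquad\|P_k-P_j\|_K^2\le T_k-T_j.
\]

Divide $\Omega$ into at most $C\Delta^{-d/s}$ cubes, so small that on each of them a Taylor polynomial $g$ of $x\mapsto K(x,\cdot)$, of degree less than $s$, satisfies $|\ip{P_k}{K(x,\cdot)-g(x)}_K|\le\eta_d/2$. The values of $g$ lie in a subspace whose dimension is bounded in terms of $s$ and $d$. We project the $P_k$ onto this subspace.

On each relatively open face of a cube, including its interior, rescale the face to $I^m$. Apply Lemma~\ref{lem:track} to the nodes $u_k=x_{k+1}$ in that face, with $b=0$ and $S_k=\ip{P_k}{K(x_{k+1},\cdot)}_K+\eta_d/2$. Since $\eta_d\le\eta_m$ and $\alpha_m\le\alpha_d$, there are at most $C\Delta^{-\alpha_d-d/s}$ indices in total.

If $\Delta_n>0$, summing over dyadic values of $\Delta$ gives $n\le C\Delta_n^{-\alpha_d-d/s}$. Since $s$ is arbitrary, the theorem follows.
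\end{proof}

\subsection{Thick measures}

\begin{theorem}\label{thm:thick}
If $\mu$ is thick and $K\in\mathcal K$, every run of fully-corrective kernel herding satisfies $e_n=O(n^{-\gamma})$ for all $\gamma>0$.
\end{theorem}

\begin{proof}
Fix an integer $s\ge2$. Since $e_n\to0$, we may assume $0<r:=e_n^{1/s}\le1/2$. For $k<n$, let
\[
h(x)=\ip{\mu_K-\nu_k}{K(x,\cdot)-\nu_k}_K,\qquad G=h(x_{k+1})=\max h.
\]
Then $G\ge\int h\,d\mu=e_k^2$. The function $f=1-h/G$ is nonnegative and satisfies
\[
f(x_{k+1})=0,\qquad f(x_j)\ge1\quad(j\le k),\qquad\int f\,d\mu\le1.
\]
Its derivatives of order $s$ are bounded by $Ce_k/G\le Cr^{-s}$.

On the box $\Omega'=\Omega\cap(x_{k+1}+[-r,r]^d)$, the Taylor polynomial $P$ of $f$ of degree $s-1$ satisfies $|f-P|\le C$ and $|\nabla f-\nabla P|\le C/r$. Let $\|P\|$ be its supremum norm on $\Omega'$. Markov's inequality gives $|\nabla P|\le C\|P\|/r$ on $\Omega'$. Hence $|P|\ge\|P\|/2$ on some ball of radius $cr$ contained in $\Omega'$. By \eqref{thick},
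\[
\tfrac12\|P\|(cr)^q\le\int_{\Omega'}|P|\,d\mu\le C.
\]
It follows that $|\nabla f|\le Cr^{-q-1}$ on $\Omega'$, and so $|x_{k+1}-x_j|\ge cr^{q+1}$ for all $j\le k$. The first $n$ nodes are therefore $cr^{q+1}$-separated, which gives $n\le Ce_n^{-d(q+1)/s}$. Since $s$ is arbitrary, the theorem follows.
\end{proof}

\section{Limits of acceleration for thin measures}

\begin{theorem}\label{thm:lower}
Let $\mu$ be a thin probability measure on $\Omega$ with infinite support, and let $x_1\in\Omega$. There is a residual set of kernels $K\in\mathcal K$, all strictly positive definite, such that every run of fully-corrective kernel herding from $x_1$ satisfies
\[
\limsup_{n\to\infty}n^\gamma e_n=\infty\qquad\text{for every }\gamma>1/\theta_d.
\]
\end{theorem}

We first construct a slow instance of the dual problem suggested by Lemma~\ref{lem:dual}. We then insert it into an arbitrary kernel, in a region where $\mu$ has very little mass.

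\subsection{A slow sequence of projections}

A \emph{constraint system} consists of a Euclidean space $E$ and finitely many functions
\[
c_t(\xi;p)=\beta_t(\xi)-\ip{a_t(\xi)}p\qquad(\xi\in[-1,2]^d,\ p\in E).
\]
Its \emph{greedy process} starts at $p=0$. Each step chooses $(t,\xi)$ maximizing the \emph{violation} $c_t(\xi;p)$ and adds the constraint $c_t(\xi;\cdot)\le0$. It then replaces $p$ by the point of least norm satisfying all added constraints. This point is a nonnegative combination of the vectors $a_t(\xi)$ of the active added constraints. We call the coefficients \emph{multipliers}.

For a large integer $J$, put
\[
Q=\lceil d/2\rceil,\qquad B=2^J,\qquad L_q=2^{Q-q}J\quad(0\le q\le Q),\qquad R=B^{L_0}.
\]
We write $A\preceq A'$ if $|A|\le J^{CJ}A'$ with $C$ depending only on $d$. Thus $B\preceq1$. Since $\log R$ is proportional to $J^2$, the factor $J^{CJ}$ is $R^{o(1)}$.

\begin{proposition}\label{prop:counter}
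For all sufficiently large $J$, there is a constraint system with the following properties.
\begin{enumerate}
\item[(i)] The number of functions $c_t$ is $\preceq1$. The maps $a_t$ and $\beta_t$ are polynomials of degree at most two, with $|a_t|\preceq1$ and $\beta_t\preceq R$ on $[-1,2]^d$.
\item[(ii)] However ties are broken, in each of the first $R^{\theta_d}$ steps the largest violation is at least $1$ and is attained at some $\xi\in[0,1]^d$. After each of these steps, $|p|\preceq R$, and there are multipliers with sum $\preceq R^2$.
\end{enumerate}
\end{proposition}

The process will run through a counter whose leading digits encode a lattice point $X$. The variables of the next digit are bounded below by tangent planes $2x\cdot X-|x|^2$ of the paraboloid $|X|^2$. When $X$ moves to a new lattice point, each of these variables falls short of $|X|^2$ by exactly $1$. The deficits are repaired one at a time, and their pattern is the next digit. All tangent planes for one variable form a single polynomial family, so few families produce many steps.

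\subsubsection{The counter}

The \emph{levels} are the integers $l$ with $J<l\le L_0$. Level $l$ belongs to \emph{phase} $q$ if $L_q<l\le L_{q-1}=2L_q$. Coordinate $c$ of $\R^d$ belongs to phase $\lceil c/2\rceil$. If the phase of $l$ has $r\in\{1,2\}$ coordinates, put $m_l=B^r$.

Write $i\in\{0,\dots,m_l-1\}$ in base $2^r$. For $0\le j<J$, its $j$-th digit is a string of $r$ bits. We regard it as a vector $w_{l,j}(i)\in\{0,1\}^d$ supported on the coordinates of the phase. Set $w_{l,j}(m_l)=0$. For $1\le i\le m_l$, let $j(i)$ be the largest $j$ with $w_{l,j}(i)\ne w_{l,j}(i-1)$. At most $m_l2^{-rj}$ values of $i$ have $j(i)=j$, so
\begin{equation}\label{carry}
\sum_{i=1}^{m_l}4^{j(i)}\le JB^2.
\end{equation}

The variables are $u=(u_{l,i})$ with $1\le i\le m_l$. Define $\R^d$-valued linear maps of $u$ by
\[
b_{l,j}=\sum_{i=1}^{m_l}\bigl(w_{l,j}(i)-w_{l,j}(i-1)\bigr)u_{l,i},\qquad
Y_l=\sum_{j<J}2^jb_{l,j},
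\]
\[
X_{L_0}=0,\qquad X_{l-1}=D_lX_l+Y_l,
\]
where $D_l$ multiplies the coordinates in the phase of $l$ by $B$ and fixes the others. Thus $X_l$ is a combination of the $Y_{l'}$ with $l'>l$. If $l'$ is in phase $q$, the coefficient of $Y_{l'}$ is
\begin{equation}\label{coef}
B^{\,l'-1-\max(l,L_q)}\le B^{\,l'-l-1}.
\end{equation}

Put $f_{l,i}=u_{l,i}-|X_l|^2$. The coefficients in $b_{l,j}$ sum to zero, so $b_{l,j}$ and $X_l$ are given by the same formulas in $f$ as in $u$. Hence $u\mapsto f$ is a polynomial change of coordinates with a polynomial inverse. For $x\in\R^d$,
\begin{equation}\label{tangent}
u_{l,i}-2x\cdot X_l+|x|^2=f_{l,i}+|X_l-x|^2.
\end{equation}

A \emph{state} is a sequence $k=(k_{L_0},\dots,k_{J+1})$ of integers $0\le k_l\le m_l$ such that $k_l=m_l$ implies $k_{l'}=m_{l'}$ for all $l'<l$. We order states lexicographically. To obtain the successor of $k$, take the lowest level $l$ with $k_l<m_l$ and increase $k_l$ by one. If the new entry is less than $m_l$, reset all lower entries to zero. The number of states is greater than $\prod_lm_l=R^{\theta_d}$.

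Define $u(k)$ by
\[
f_{l,i}=0\quad(i\le k_l),\qquad f_{l,i}=-1\quad(i>k_l).
\]
At $u(k)$, the sum defining $b_{l,j}$ telescopes to $w_{l,j}(k_l)$. Thus $X_l$ depends only on the \emph{prefix} $(k_{L_0},\dots,k_{l+1})$. Call a prefix \emph{proper} if no entry takes its maximal value. The proper prefixes correspond bijectively, through $X_l$, to the points of
\[
\prod_{c=1}^d\{0,\dots,N_{l,c}-1\},\qquad N_{l,c}=B^{(2L_q-\max(l,L_q))_+},\quad q=\lceil c/2\rceil.
\]
Note that $N_{l,c}^2\le R$. A proper prefix interleaves the binary expansions of the coordinates of $X_l$, as in the Morton order, and keeps the bits of each coordinate in order of significance. Consequently:
\begin{equation}\label{mono}
\text{lowering a positive coordinate of $X_l$ by one gives an earlier proper prefix.}
\end{equation}

\subsubsection{The objective}

Put $\Lambda_l=(J^4B^2)^l$, $\Lambda_{l,i}=4^{j(i)}\Lambda_l$ and $S_l=\sum_i\Lambda_{l,i}$. Then $B^{2l}\le\Lambda_{l,i}\preceq B^{2l}$. By \eqref{carry}, $S_l\le J^{-3}\Lambda_{l+1}$, and hence
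\begin{equation}\label{geom}
\sum_{l<l'}S_lB^{2(l'-l-1)}\le2J^{-3}\Lambda_{l'}.
\end{equation}
Write $s_l=u_{l,m_l}$. Define $z_{L_0}=Rs_{L_0}$ and, for levels with $L_q\le l<2L_q$,
\[
z_l=B^{2(l-L_q)}\bigl[(s_l-s_{2L_q})-B^2(s_{l+1}-s_{2L_q})\bigr].
\]
The objective is
\[
W(u)=\sum_{l,i}\Lambda_{l,i}\bigl(u_{l,i}-|X_l|^2\bigr)+\frac1{100}\,\Psi_1+\kappa\Psi_2,
\]
where
\[
\Psi_1=\sum_{l,j}4^j\Lambda_l|b_{l,j}|^2,\qquad
\Psi_2=\sum_{l,i}B^{2l}(u_{l,i}-s_l)^2+\sum_lz_l^2.
\]
Here $\kappa=J^{-C_1J}$, and $C_1=C_1(d)$ is fixed in the next lemma. The first term of $W$ presses each variable against its constraints. The other two make $W$ strictly convex without overcoming this pressure.

\begin{lemma}\label{lem:mult}
If $C_1$ and $J$ are large enough, the following holds for every state $k$. Let $x_{l,i}\in\R^d$ satisfy $|x_{l,i}-X_l(u(k))|\le1$. Then there are numbers $\lambda_{l,i}\in[\Lambda_{l,i}/2,\,2\Lambda_{l,i}]$ such that
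\[
\nabla W(u(k))=\sum_{l,i}\lambda_{l,i}\nabla\bigl(u_{l,i}-2x_{l,i}\cdot X_l\bigr).
\]
\end{lemma}

\begin{proof}
This is an identity between differentials, so we may verify it in the coordinates $f$. Write $\partial_{l,i}=\partial/\partial f_{l,i}$, evaluated at $u(k)$. The first term of $W$ has derivative $\Lambda_{l,i}$. Also
\[
|\partial_{l,i}\Psi_1|\le4\Lambda_l\sum_{j\le j(i)}4^j\le6\Lambda_{l,i}.
\]

Next consider $z_l$ for $L_q\le l<2L_q$. Let $P$ be the projection onto the coordinates of phase $q$. We have $|X_l|^2-|X_{2L_q}|^2=|PX_l|^2$, the same identity for $l+1$, and $PX_l=BPX_{l+1}+Y_{l+1}$. With $\bar f_l=f_{l,m_l}$, this gives
\[
z_l=B^{2(l-L_q)}\bigl[2B\,PX_{l+1}\cdot Y_{l+1}+|Y_{l+1}|^2+(\bar f_l-\bar f_{2L_q})-B^2(\bar f_{l+1}-\bar f_{2L_q})\bigr].
\]
At a state, $Y_{l+1}$ and its first derivatives are $\preceq1$. By \eqref{coef}, $PX_{l+1}$ and its first derivatives are $\preceq B^{2L_q-l}$. Hence $z_l$ and its first derivatives are $\preceq B^l$. The same holds for $z_{L_0}=R\bar f_{L_0}$.

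Since $z_l$ involves only levels at least $l$, and $u_{l,i}-s_l=f_{l,i}-\bar f_l$, we obtain $\partial_{l,i}\Psi_2\preceq B^{2l}$. We can therefore choose $C_1$ so that
\[
|\partial_{l,i}W-\Lambda_{l,i}|\le\Lambda_{l,i}/4.
\]

By \eqref{tangent}, the required identity is the triangular system
\[
\lambda_{l,i}=\partial_{l,i}W-2\sum_{l'<l}\sum_{i'}\lambda_{l',i'}\,(X_{l'}-x_{l',i'})\cdot\partial_{l,i}X_{l'}.
\]
Solve it from the lowest level upward. By \eqref{coef}, $|\partial_{l,i}X_{l'}|\le3\cdot2^{j(i)}B^{l-l'-1}$. If the asserted bounds hold below level $l$, then \eqref{geom} bounds the last term by
\[
12\cdot2^{j(i)}\sum_{l'<l}S_{l'}B^{l-l'-1}\le24J^{-3}\Lambda_{l,i}.
\]
For large $J$, the bounds follow at level $l$.
\end{proof}

Write $W(u)=\sum_{l,i}\Lambda_{l,i}u_{l,i}+\frac12\|u\|^2$, which defines the quadratic form $\|u\|^2$. Put
\[
\sigma_l=\min(1,RB^{-2l})=B^{-2(l-L_1)_+}.
\]

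\begin{lemma}\label{lem:norm}
For large $J$, the form $\|\cdot\|^2$ is positive definite, and
\begin{equation}\label{dualnorm}
u_{l,i}\preceq\sigma_l\|u\|,\qquad N_{l,c}(X_l)_c\preceq\sigma_l\|u\|.
\end{equation}
The coordinate vectors satisfy $\|\mathbf e_{l,i}\|^2\preceq B^{2l}$. The minimizer $u^0$ of $W$ satisfies $\|u^0\|\preceq R$.
\end{lemma}

\begin{proof}
There are at most $2^QJ^2$ pairs $(l,j)$. The Cauchy--Schwarz inequality, \eqref{coef} and \eqref{geom} give
\[
\sum_lS_l|X_l|^2\le2^{Q+1}J^{-1}\Psi_1\le\Psi_1/200.
\]
Therefore
\begin{equation}\label{sandwich}
\Psi_1/200+\kappa\Psi_2\le\tfrac12\|u\|^2\le\Psi_1/100+\kappa\Psi_2.
\end{equation}
In particular,
\[
b_{l,j}\preceq B^{-l}\|u\|,\qquad u_{l,i}-s_l\preceq B^{-l}\|u\|,\qquad z_l\preceq\|u\|.
\]

We have $s_{L_0}=z_{L_0}/R$. For $L_q\le l<2L_q$, telescoping gives
\[
s_l-s_{2L_q}=B^{-2(l-L_q)}\sum_{l\le l'<2L_q}z_{l'}.
\]
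Thus $s_l\preceq\sigma_l\|u\|$ at every level. Since $B^{-l}\le\sigma_l$, the first estimate in \eqref{dualnorm} follows, and so does positive definiteness.

Let $c$ be in phase $q$. If $l\ge2L_q$, then $(X_l)_c=0$. Otherwise \eqref{coef} gives $(X_l)_c\preceq B^{-\max(l,L_q)}\|u\|$. Multiplying by $N_{l,c}$ turns this factor into $B^{-2(l-L_q)_+}\le\sigma_l$. This proves the second estimate.

The coefficient of $u_{l,i}$ in $z_{l'}$ vanishes unless $l'\le l$, and it is $\preceq B^{l'}$. The upper bound in \eqref{sandwich} then gives $\|\mathbf e_{l,i}\|^2\preceq B^{2l}$. Finally, $\|u^0\|$ is the dual norm of the linear part of $W$. By \eqref{dualnorm}, it is $\preceq\sum_lB^{2l}\sigma_l\preceq R$.
\end{proof}

\subsubsection{The greedy process}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Introduce one more variable $\zeta$. Let
\[
p=(u-u^0,\zeta),\qquad|p|^2=\|u-u^0\|^2+\Gamma^2\zeta^2.
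\]
Minimizing $|p|$ is the same as minimizing $W(u)+\Gamma^2\zeta^2/2$. Choose $\pi_{l,i}\in[1,2]$ strictly decreasing in the lexicographic order of $(l,i)$. The system consists of the following functions, where $x_c=N_{l,c}\xi_c$:
\begin{align*}
\text{anchors:}&\quad\Theta(-1-u_{l,i}),\\
\text{gate:}&\quad1-\zeta,\\
\text{tangent constraints }(l,i,x):&\quad\pi_{l,i}\bigl[2x\cdot X_l-|x|^2-u_{l,i}-\Gamma\sigma_l(1-\zeta)\bigr].
\end{align*}
The anchors and the gate do not depend on $\xi$. We will choose $1\le\Theta\preceq1$ and $R\le\Gamma\preceq R$. Property (i) then follows from Lemma~\ref{lem:norm} and $N_{l,c}^2\le R$.

\emph{Initialization.} Suppose that only anchors have been added, so that $\zeta=0$. At $u=0$, every anchor has value $-\Theta\le-1$. The current point minimizes the Lagrangian, and comparison with $u=0$ gives
\[
\tfrac12\|u-u^0\|^2+(\text{sum of multipliers})\le\tfrac12\|u^0\|^2\preceq R^2.
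\]
In particular, $\|u\|\preceq R$. By \eqref{dualnorm}, we can choose $\Gamma$ so that no tangent constraint is violated at any such point. The gate has violation $1$.

Suppose that some anchor is missing, and let $(l,i)$ be a missing anchor of the highest level. Let $u^*=u(0,\dots,0)$. At $u^*$ all $X_l$ vanish and all coordinates equal $-1$. Lemma~\ref{lem:mult}, with all $x_{l',i'}=0$, gives $\nabla W(u^*)=(\lambda_{l',i'})$. For $t\ge0$, the point $u^*-t\mathbf e_{l,i}$ satisfies the added anchors. Optimizing over $t$ and using Lemma~\ref{lem:norm}, we find that the current point satisfies
\[
W(u^*)-W(u)\ge\frac{\lambda_{l,i}^2}{2\|\mathbf e_{l,i}\|^2}\ge J^{-CJ}B^{2l}.
\]
On the other hand, convexity gives
\[
W(u^*)-W(u)\le\sum_{(l',i')\text{ missing}}\lambda_{l',i'}(-1-u_{l',i'}).
\]
The coefficients in this sum are positive and have total $\preceq B^{2l}$. Hence some missing anchor has $-1-u_{l',i'}\ge J^{-C'J}$. Take $\Theta=2J^{C'J}$. The process then adds all anchors first, and adds the gate next.

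\emph{Counting.} We show by induction that the process now visits the points with $u=u(k)$ and $\zeta=1$, in the order of the states. We also show that the step leaving $k$ adds the tangent constraint $(l,k_l+1,X_l)$, where $l$ is the lowest level with $k_l<m_l$.

Assume that this describes all steps before state $k$. A constraint of type $(l,i)$ is added on leaving a state that consists of a proper prefix, the entry $i-1$, and maximal lower entries. Hence all added points $x$ are lattice points. Moreover, with $X_l=X_l(u(k))$, the following hold.
\begin{enumerate}
\item[(a)] The constraints of type $(l,i)$ have been added for all proper prefixes earlier than the prefix of $k$.
\item[(b)] The constraint $(l,i,X_l)$ has been added if and only if $i\le k_l$.
\end{enumerate}
If the prefix of $k$ is proper, (b) is immediate. If it is not, then $k_l=m_l$. Replacing the maximal entries of the prefix by zeros gives an earlier proper prefix with the same $X_l$, so (b) follows from (a).

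At $u=u(k)$ and $\zeta=1$, identity \eqref{tangent} shows that the tangent constraint $(l,i,x)$ has violation
\begin{equation}\label{viol}
\pi_{l,i}\bigl(\mathbf 1_{\{i>k_l\}}-|X_l-x|^2\bigr).
\end{equation}
By (b), all added tangent constraints are satisfied. The anchors are satisfied because $u_{l,i}=f_{l,i}+|X_l|^2\ge-1$.

For every $(l,i)$, we now exhibit an active added constraint.
\begin{itemize}
\item If $i\le k_l$, take the tangent constraint at $x_{l,i}=X_l$.
\item If $i>k_l$ and $X_l\ne0$, obtain $x_{l,i}$ by lowering a positive coordinate of $X_l$ by one. This tangent constraint has been added, by (a) and \eqref{mono}.
\item If $i>k_l$ and $X_l=0$, take the anchor and put $x_{l,i}=0$.
\end{itemize}
Lemma~\ref{lem:mult} supplies positive multipliers $\lambda_{l,i}/\pi_{l,i}$ or $\lambda_{l,i}/\Theta$ that give stationarity in $u$. The gate is active, and stationarity in $\zeta$ holds with the gate multiplier
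\[
\Gamma^2+\Gamma\sum_{\text{tangent}}\lambda_{l,i}\sigma_l\preceq R^2.
\]
The problem is strictly convex, so $u=u(k)$, $\zeta=1$ is its solution. The sum of the multipliers is $\preceq R^2$. By \eqref{dualnorm} and Lemma~\ref{lem:mult},
\[
\|u(k)-u^0\|\preceq\sum_{l,i}\lambda_{l,i}\sigma_l\preceq R,
\]
and hence $|p|\preceq R$.

If $k$ is not the last state, \eqref{viol} has a unique maximizer. It is given by the lowest $l$ with $k_l<m_l$, the index $i=k_l+1$, and the point $x=X_l$. Its value is at least $1$, and the corresponding $\xi$ lies in $[0,1]^d$. This completes the induction. There are more than $R^{\theta_d}$ states, so (ii) follows.
\end{proof}

\subsection{Slow convergence for generic kernels}

We insert the system into a kernel for which the algorithm has already enclosed the target in a polytope. The following lemma, proved in Appendix~\ref{app}, shows that such kernels are dense.

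\begin{lemma}\label{lem:base}
Let $\mu$ have infinite support, and let $x_1\in\Omega$. There is a dense set of kernels in $\mathcal K$ of the form $K_0(x,x')=\ip{g(x)}{g(x')}$, with $g:\Omega\to\R^D$ smooth, that have the following property. Put $\phi=g-\int g\,d\mu$. There are nodes $x_2,\dots,x_{n_0}$ and $c>0$ such that
\begin{enumerate}
\item[(i)] for $k<n_0$, the point $v_k$ of least norm in $\conv\{\phi(x_j):j\le k\}$ satisfies
\[
\ip{v_k}{\phi(x)-\phi(x_{k+1})}\ge c|x-x_{k+1}|^2\qquad(x\in\Omega);
\]
\item[(ii)] the origin is an interior point of $\conv\{\phi(x_j):j\le n_0\}$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:dense}
Let $\mu$ be thin with infinite support, let $K_0$ be as in Lemma~\ref{lem:base}, and let $\delta>0$. Along a sequence $J\to\infty$, there are kernels $K_J\to K_0$ in $\mathcal K$ such that every run for $K_J$ from $x_1$ satisfies
\[
e_N\ge\tfrac12N^{-(1+2\delta)/\theta_d},\qquad N=R^{\theta_d}.
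\]
\end{proposition}

\begin{proof}
\emph{A region of small mass.} For every $q$ there is a ball, centered in $\Omega$ and of radius $r\le1/2$, with mass less than $r^q$. Let $J$ be the largest integer for which $R=R(J)\le r^{-q/4}$. Then $J\to\infty$ as $q\to\infty$, and the ball has mass at most $R^{-4}$. Since $R(J+1)\le R(J)^2$ for large $J$, we also have $r\ge R^{-8/q}=R^{-o(1)}$.

Inside the ball, choose a cube $\Omega_J\subset\Omega$ of side $r_J$, at distance at least $r_J$ from $x_1,\dots,x_{n_0}$, with $r_J\to0$ and $r_J=R^{-o(1)}$. After passing to a subsequence, these cubes converge to a point. Since $\supp\mu$ is infinite, there is a fixed smooth $\psi\ge0$ with $\int\psi\,d\mu=1$ that vanishes near this point and near $x_1,\dots,x_{n_0}$. For large $J$, it vanishes on $\Omega_J$.

\emph{The kernel.} Take the system of Proposition~\ref{prop:counter}, and multiply all its functions by $V=2\|\psi\|_\infty+1$. This leaves the greedy process unchanged and makes the selected violations at least $V$.

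Place disjoint cubes of side $R^{-o(1)}$ in the interior of $\Omega_J$, one for each function $c_t$. Let $\xi_t$ map the $t$-th cube affinely onto $[-1,2]^d$. Fix a smooth $\chi:\R^d\to[0,1]$, supported in $(-1,2)^d$ and equal to $1$ on $[0,1]^d$. Put
\[
a(x)=\sum_t(\chi a_t)(\xi_t(x)),\qquad\beta(x)=\sum_t(\chi\beta_t)(\xi_t(x)).
\]
For each fixed $s$, we have $\|a\|_{C^s}\le R^{o(1)}$ and $\|\beta\|_{C^s}\le R^{1+o(1)}$. Their $\mu$-means $\bar a$ and $\bar\beta$ are therefore $O(R^{-2})$.

Let $\eta=R^{-\delta}$ and $\varepsilon=R^{-1-2\delta}$, and define
\[
g_1=\varepsilon\bigl[1-\beta-(1-\bar\beta)\psi\bigr],\qquad g_2=\eta\,[a-\bar a\psi].
\]
Both functions have mean zero and tend to zero in every $C^s$ norm. Let $K_J$ be the kernel with feature map $(g,g_1,g_2)$. Then $K_J\to K_0$, and its centered feature map is $\Phi=(\phi,g_1,g_2)$.

\emph{The first $n_0$ nodes.} For $j\le n_0$, we have $\Phi(x_j)=(\phi(x_j),\varepsilon,0)$. After the nodes $x_1,\dots,x_k$ with $k<n_0$, the algorithm therefore minimizes $\ip{v_k}{\phi(x)}+\varepsilon g_1(x)$. The second term equals $\varepsilon^2$ within distance $r_J$ of $x_{k+1}$. Elsewhere it differs from $\varepsilon^2$ by at most $\varepsilon^2R^{1+o(1)}=o(r_J^2)$. By Lemma~\ref{lem:base}(i), the unique minimizer is $x_{k+1}$. Thus every run begins with $x_1,\dots,x_{n_0}$.

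\emph{The later nodes.} Suppose that the next $n\le N$ nodes represent $n$ steps of the greedy process. By this we mean that $\beta(x_j)-\ip{a(x_j)}{\cdot}$, for $n_0<j\le n_0+n$, are its added constraints, and that these nodes lie in $\Omega_J$. Let $p$ be the current point and $\lambda_j$ the multipliers; for $n=0$, we have $p=0$. Put
\[
y=(0,\ 1/\varepsilon,\ p/\eta).
\]
Then
\begin{equation}\label{transfer}
1-\ip y{\Phi(x)}=\beta(x)-\ip{a(x)}p+\psi(x)\bigl(1-\bar\beta+\ip{\bar a}p\bigr).
\end{equation}
This vanishes at the first $n_0$ nodes. It is nonpositive at the later nodes, and zero at those with $\lambda_j>0$.

To apply Lemma~\ref{lem:dual}, we seek $\ell_j\ge0$ with
\[
y=\sum_{j\le n_0}\ell_j\Phi(x_j)+\eta^{-2}\sum_{j>n_0}\lambda_j\Phi(x_j).
\]
The third component holds because $p=\sum\lambda_ja(x_j)$. Complementary slackness gives $\sum\lambda_j\beta(x_j)=|p|^2$. The other two components therefore read
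\[
\sum_{j\le n_0}\ell_j\phi(x_j)=-\eta^{-2}\sum_{j>n_0}\lambda_j\phi(x_j),\qquad
\sum_{j\le n_0}\ell_j=\varepsilon^{-2}-\eta^{-2}\Bigl(\sum_{j>n_0}\lambda_j-|p|^2\Bigr).
\]
The terms containing $\eta^{-2}$ have size at most $R^{2+2\delta+o(1)}=o(\varepsilon^{-2})$, uniformly in $n$. By Lemma~\ref{lem:base}(ii), suitable $\ell_j$ exist for large $J$. Since $|p|/\eta=o(1/\varepsilon)$, Lemma~\ref{lem:dual} gives
\[
e_{n_0+n}=1/|y|\ge\varepsilon/2.
\]

If $n<N$, the next node maximizes \eqref{transfer}. On $\supp\psi$, this function is at most $2\|\psi\|_\infty<V$. On the $t$-th small cube, it equals $\chi(\xi)c_t(\xi;p)$ with $\xi=\xi_t(x)$. Everywhere else it vanishes. The largest violation is at least $V$ and is attained in $[0,1]^d$. Hence every maximizer of \eqref{transfer} has $\chi(\xi)=1$ and represents a further step of the greedy process.

By induction, $e_N\ge e_{n_0+N}\ge\varepsilon/2$, which is the claimed bound.
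\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $N$ and $c$. The set of kernels having a run from $x_1$ with $e_N\le c$ is closed. Indeed, for a convergent sequence of such kernels, the first $N$ nodes and the weights at each step converge along a subsequence. The inequalities expressing their optimality pass to the limit.

For rational $\gamma>1/\theta_d$ and an integer $N_0$, consider the kernels for which there is $N\ge N_0$ such that every run has $e_N>N^{-\gamma}$. This set is open by the preceding paragraph. It is dense by Lemma~\ref{lem:base} and Proposition~\ref{prop:dense}, applied with $(1+2\delta)/\theta_d<\gamma$. Every kernel in the intersection of these countably many sets has the asserted lower bound.

Finally, consider the kernels whose Gram matrices are positive definite on all $1/N$-separated sets of at most $N$ points. This set is open by compactness, and dense because we may add a small multiple of the Gaussian kernel. Intersecting over $N$ gives strict positive definiteness.
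\end{proof}

\begin{remark}
For a smooth kernel, the uniform interpolation error on well-distributed nodes decays faster than every power of $n$. Theorem~\ref{thm:lower} therefore shows that the bound of \cite[Section 4]{TT} cannot become a rate for the algorithm, in terms of any positive power of the optimal interpolation error, without an assumption on $\mu$. Since $2\alpha_d=\theta_d$ for $d\le2$, it also shows that the exponents $4$ and $2$ for general objectives in Theorem~\ref{thm:upper} are optimal in dimensions one and two.
\end{remark}

\section{Conclusion}

For smooth kernels on the cube and targets with infinite support, the mass condition \eqref{thick} decides whether fully-corrective kernel herding always converges faster than every power of $n$. When the condition fails, a generic smooth kernel has a finite convergence exponent between $1/(2\alpha_d)$ and $1/\theta_d$. This exponent always exceeds the Monte Carlo exponent and approaches it as the dimension grows. Since convex rules with much smaller errors exist, the loss comes from the selection of the nodes.

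\subsection*{Future work}
\begin{itemize}
\item The bounds differ for $d\ge3$. In the first open case, the exponent lies between $2/3$ and $4/5$.
\item The proof of Theorem~\ref{thm:lower} uses compactly supported perturbations. It does not decide whether the same slow convergence can occur for analytic or translation-invariant kernels.
\end{itemize}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:base}}

The tensor-product Bernstein polynomials of a kernel $K\in\mathcal K$ are positive semidefinite, have finite rank, and converge to $K$ with all derivatives. We may therefore start from a smooth feature map $g:\Omega\to\R^D$ with $D\ge1$.

After adding small bump functions at $D+1$ distinct points of $\supp\mu$, we may assume that $g(\supp\mu)$ affinely spans $\R^D$. For every unit vector $y$, the function $\ip y\phi$ then has mean zero and does not vanish identically on $\supp\mu$. By compactness, there is $\rho>0$ such that
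\begin{equation}\label{inradius}
\min_{x\in\Omega}\ip y{\phi(x)}\le-2\rho\qquad(|y|=1).
\end{equation}

We choose the nodes successively and perturb $g$ once for each node. Every perturbation has mean zero and vanishes near all earlier nodes. We take their sum to be arbitrarily small in $C^\infty$, and less than $\rho$ in the supremum norm. We maintain property (i), together with the condition that any $D$ or fewer of the vectors $\phi(x_j)$ are linearly independent. For the first node, it suffices to arrange $\phi(x_1)\ne0$, using a function $\chi$ as below.

Suppose that $x_1,\dots,x_k$ have been chosen and $v_k\ne0$. Let $x_{k+1}$ minimize $\ip{v_k}\phi$. The minimum is negative, while $\ip{v_k}{\phi(x_j)}\ge|v_k|^2$ for $j\le k$, so $x_{k+1}$ is a new point. Choose a smooth function $\chi$ that vanishes near $x_1,\dots,x_k$ and satisfies, for some $c'>0$,
\[
\int\chi\,d\mu=0,\qquad\chi(x_{k+1})>0,\qquad\chi(x)\le\chi(x_{k+1})-c'|x-x_{k+1}|^2\quad(x\in\Omega).
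\]
Such a function is obtained from a bump with a nondegenerate maximum at $x_{k+1}$ by subtracting a multiple of a disjoint bump at another point of $\supp\mu$.

Replace $g$ by $g-\chi w$, where $w\in\R^D$ is small and $\ip{v_k}w>0$. Then (i) holds for $k$. It persists for the earlier indices, with a smaller constant, because $\chi$ vanishes near their minimizers and $w$ is small. Choosing $w$ outside finitely many proper affine subspaces preserves the independence condition.

By \eqref{inradius}, we have $\ip{v_k/|v_k|}{\phi(x_{k+1})}\le-\rho$. Thus $\phi(x_{k+1})$ is at distance at least $\rho$ from all earlier vectors $\phi(x_j)$. These vectors lie in a bounded subset of $\R^D$ and are not changed later, so the construction stops at some $n_0$ with $v_{n_0}=0$.

If the origin were not an interior point of $\conv\{\phi(x_j):j\le n_0\}$, Carath\'eodory's theorem in a supporting hyperplane would express it as a convex combination of at most $D$ of these vectors. This contradicts their independence and proves (ii). \qed

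\end{document}
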